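# Which Missing Data DAG Models Can Be Verified From Observed Data: A Complete Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Observed data can refute a missing data model, but a good fit is usually taken to say nothing about the values that were never seen. We call a missing data directed acyclic graph (DAG) *verifiable* if, whatever the true missingness mechanism, and for almost every target law, any full law in the model that fits the observed data law is the true one. For continuous variables we give a sound and complete criterion for verifiability, which can be checked in polynomial time. It covers all missing data DAGs, including those with self-censoring, colluders, and dependence on recorded values. A DAG is verifiable exactly when it has no *blind spot*, a clique of missingness indicators whose parents include all variables outside an associated pattern. In particular, a DAG model of missingness at random becomes verifiable once a single adjacency is absent. We prove a parallel characterization for categorical variables with sufficiently many levels.

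## 1 INTRODUCTION

Inference from incomplete data rests on assumptions about the missingness process, and DAGs are a standard way to state them [12]. Much is known about what follows *if* such a model is true. Bhattacharya, Nabi, Shpitser and Robins [2] identified the target law in a large class of DAGs by fixing indicators along partial orders. They also showed that a colluder $X_j^{(1)}\to R_i\leftarrow R_j$ prevents identification of the full law. When proxies have no children, colluders and self-censoring edges $X_i^{(1)}\to R_i$ are the only such obstacles [15]. Guo and Nabi [6] give a constructive algorithm based on fixing, together with estimators.

Whether the data can show that the model *is* true is much less clear. Any observed data law has a missing at random (MAR) explanation [13], and the permutation model is untestable as well [16]. Sparser DAGs do have testable implications [11, 14]. However, an independence that holds among observed cases may fail among the others. Existing work closes this gap by assuming that observed independences extend to the full law [14, 18].

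The other closely related line of work uses shadow variables. Rank or completeness conditions restore identification in certain models with self-censoring [4, 8, 9] or colluders [17]. These identification results assume that the true mechanism belongs to the model.

In this paper we let the true mechanism be arbitrary, and determine the DAGs for which fit implies truth. We exclude only a negligible set of target laws, in the spirit of the usual justification of faithfulness [10]. For continuous variables we characterize verifiability over all missingness mechanisms represented by the DAGs of [2]. The answer differs sharply from identification theory. Colluders and self-censoring are not obstacles in themselves. Allowing an indicator to depend on a recorded value, rather than only on whether it was recorded, never affects verifiability.

Section 2 collects the tools we use, and section 3 defines verifiability. Section 4 illustrates the issues through examples. Section 5 gives the criterion and its consequences, and section 6 concludes. Longer proofs are in the appendix.

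## 2 PRELIMINARIES

Write $[j]=\{1,\dots,j\}$ and $V=[d]$. We abbreviate $Z\cup\{j\}$ as $Z+j$ and $Z\setminus\{j\}$ as $Z-j$. The state space $\mathcal X$ is $[0,1]^d$ in the *continuous* case and $[n]^d$, $n\ge2$, in the *categorical* case, where integrals are read as sums. The space $C(\mathcal X)$ of continuous functions carries the supremum norm.

### 2.1 NEGLIGIBLE SETS

We use the standard extension of "measure zero" to function spaces [7]. A Borel set $\mathcal N\subseteq C(\mathcal X)$ is *shy* if there is a compactly supported random element $W$ such that $\Pr(c+W\in\mathcal N)=0$ for every $c$. Subsets of such sets are also called shy. Countable unions of shy sets are shy, and shy sets have empty interior. In finite dimensions, shy means Lebesgue null. A set of densities is *negligible* if their positive multiples form a shy set.

### 2.2 TWO STANDARD TOOLS

Let $S\neq\emptyset$, and for $j\in S$ let $b_j$ be a function on $[0,1]^S$ that is bounded by 1 and does not depend on $x_j$. Repeated use of Cauchy–Schwarz gives the box norm inequality [1, 5]:

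$$\Big|\int g\prod_{j\in S}b_j\,dx_S\Big|^{2^{|S|}}\le\iint\prod_{v\in\{0,1\}^S}g\big((x_j^{v_j})_{j\in S}\big)\,dx^0_S\,dx^1_S.\tag{1}$$

A semialgebraic set is a finite union of smooth manifolds. Its dimension does not increase under projection, and is at most the dimension of the projection plus the largest dimension of a fiber [3]. This yields the following *dimension principle*. If a semialgebraic family of homogeneous linear systems has dimension less than $\rho$, and every system has rank at least $\rho$, then the union of their solution sets is Lebesgue null.

## 3 VERIFIABLE MISSING DATA MODELS OF A DAG

The set $V$ indexes the potentially missing variables $X_1^{(1)},\dots,X_k^{(1)}$, followed by the always observed variables $\mathbf O$. A joint value of these variables is written $x$. Each $X_i^{(1)}$ has an indicator $R_i$ and a proxy $X_i$, which equals $X_i^{(1)}$ if $R_i=1$ and "?" otherwise. A *pattern* is the set $Z\subseteq[k]$ of indices with $R_i=0$.

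A full law consists of a target density $p(x)$ and a mechanism $\mu(Z\mid x)$. Both are assumed strictly positive and continuous. As in [6], the target law is otherwise unrestricted, and a DAG $\mathcal G$ constrains only the mechanism. As in [2], proxies may be parents of indicators. Number the indicators in topological order, and define:

- $A_i\subseteq V$, the indices of parents of $R_i$ in $\mathbf X^{(1)}\cup\mathbf O$, and $J_i=V\setminus A_i$;
- $B_i\subseteq[i-1]$, the indices $j$ such that $R_j$ or the proxy $X_j$ is a parent of $R_i$, and $F_i=B_i+i$;
- $C_i\subseteq B_i\cap J_i$, the indices $j$ such that $X_j$ is a parent of $R_i$ but $X_j^{(1)}$ is not.

The model $\mathcal M(\mathcal G)$ consists of the mechanisms

$$\mu(Z\mid x)=\prod_{i\notin Z}\pi_{i,Z\cap B_i}(x)\prod_{i\in Z}\{1-\pi_{i,Z\cap B_i}(x)\},\tag{2}$$

where the *block* $\pi_{i,b}$, for $b\subseteq B_i$, does not depend on the coordinates in

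$$J_{i,b}=(J_i\setminus C_i)\cup(C_i\cap b).$$

Let $(p,\mu)$ be the true full law. We do **not** assume $\mu\in\mathcal M(\mathcal G)$. Define the complete case density $c=p\,\mu(\emptyset\mid\cdot)$ and the odds $\omega_Z=\mu(Z\mid\cdot)/\mu(\emptyset\mid\cdot)$. The observed data law consists of the functions $\int c\,\omega_Z\,dx_Z$. A mechanism $\mu'$ with odds $\omega'_Z$ therefore reproduces it, for some target law, exactly when

$$\int c(x)\{\omega'_Z(x)-\omega_Z(x)\}\,dx_Z=0\quad\text{for all }Z\ne\emptyset\text{ and all }x_{V\setminus Z}.\tag{3}$$

That target law is then $c/\mu'(\emptyset\mid\cdot)$. When (3) holds we say that $\mu'$ *fits*.

**Definition.** $\mathcal G$ is *verifiable* if for every mechanism $\mu$, and every target law outside a negligible set depending on $\mu$, any $\mu'\in\mathcal M(\mathcal G)$ that fits equals $\mu$.

Outside that set, a verifiable model either fails to fit, or is true and determines the full law. The exceptional set cannot be dispensed with. If the mechanism may be tuned to $p$, the unobserved values can be redistributed without leaving a trace.

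Multiplication by $\mu(\emptyset\mid\cdot)$ is an automorphism of $C(\mathcal X)$, and (3) is homogeneous in $c$. Verifiability thus says that, for each $\mu$, the positive $c$ for which (3) has a solution $\mu'\neq\mu$ in $\mathcal M(\mathcal G)$ form a shy set.

## 4 EXAMPLES OF VERIFIABLE AND UNVERIFIABLE MODELS

We take all variables to be continuous. The claims in this section follow from the results of section 5.

First consider one missing variable and one observed variable $O$. The MAR graph $O\to R_1$ always fits, since $\omega'_{\{1\}}(o)$ can be taken to be a conditional mean of $\omega_{\{1\}}$. It is identified but not verifiable. In the self-censoring graph $X_1^{(1)}\to R_1$, the unknown $\omega'_{\{1\}}(x_1)$ ignores $o$, yet must satisfy one equation for each $o$. This graph is verifiable.

Next consider two missing variables and the MAR graph $X_1\to R_2\leftarrow O$, where $X_1$ is the proxy. Its unknowns are the constant $a=(1-\pi_{1,\emptyset})/\pi_{1,\emptyset}$ and the blocks $\pi_{2,\emptyset}(x_1,o)$ and $\pi_{2,\{1\}}(o)$. The block $\pi_{2,\emptyset}$ depends on everything observed in pattern $\{2\}$, so that pattern on its own can always be fitted. Nevertheless, the patterns can be verified in a suitable order.

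1. The odds $\omega'_{\{1\}}=a\,\pi_{2,\{1\}}/\pi_{2,\emptyset}$ ignore $x_2$, which is observed in pattern $\{1\}$. This forces $\omega'_{\{1\}}=\omega_{\{1\}}$.
2. Now $\omega'_{\{2\}}=\omega_{\{1\}}/(a\,\pi_{2,\{1\}})-1$. The unknowns in this expression ignore $x_1$, which forces $\omega'_{\{2\}}=\omega_{\{2\}}$.
3. Finally, $\omega'_{\{1,2\}}=a(1+\omega_{\{2\}})-\omega_{\{1\}}$, and $a$ ignores $o$.

If we add $O\to R_1$, the last step fails. The two indicators can then jointly imitate any behavior of pattern $\{1,2\}$.

A different failure occurs in the graph where $R_1$ has no parents and $R_2$ has parents $R_1$, $X_2^{(1)}$ and $O$. Suppose that among units with $R_1=0$ the true propensity of $R_2$ also depends on $X_1^{(1)}$. Averaging it over $X_1^{(1)}$, given $X_2^{(1)}$ and $O$, produces a false member of the model that fits.

We now show that these two kinds of failure, suitably generalized, are the only ones.

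## 5 A COMPLETE CRITERION

A set $K\subseteq[k]$ is a *clique* if $j\in B_i$ whenever $j<i$ are both in $K$. Put

$$J(K)=\bigcup_{i\in K}J_i,\qquad C(K)=\bigcup_{i\in K}C_i,\qquad B(K)=\bigcap_{i\in K}B_i,$$

with $B(\emptyset)=[k]$. A nonempty clique has two *associated patterns*:

$$E=K\qquad\text{and}\qquad E=(K\cup B(K))-\min K.$$

We call $K$ a **blind spot**, of the first or second kind respectively, if $J(K)\subseteq E$. In words, every variable observed in pattern $E$ is itself a parent of every indicator in $K$. If the second pattern is empty and contains $J(K)$, then the first contains it too. We may therefore always take $E\neq\emptyset$.

**Proposition 1.** *For continuous variables, a missing data DAG is verifiable if and only if it has no blind spot. If it has one, there is a mechanism $\mu$ such that, for every target law, some $\mu'\in\mathcal M(\mathcal G)$ other than $\mu$ fits.*

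The proof uses two lemmas. The first justifies each step of the second example. Call a function *$E$-thin* if it does not depend on some coordinate outside $E$.

**Lemma 1.** *Fix a nonempty pattern $E$ and a continuous function $\Phi$ on $[0,1]^d\times[0,1]^r$. Let $\mathcal F$ be the class of functions $f(x)=\Phi(x,y_1(x),\dots,y_r(x))$, where the $y_a$ are continuous, $[0,1]$-valued and $E$-thin. Outside a shy set of $c$, every $f\in\mathcal F$ with $\int cf\,dx_E\equiv0$ is identically zero.*

The second lemma shows that a next step is always available. It concerns a single value of $x$, so the blocks are numbers in $(0,1)$. We call block $(i,b)$ $E$-thin if $J_{i,b}\not\subseteq E$.

**Lemma 2.** *Suppose $\mathcal G$ has no blind spot. Let $\mathcal U$ be a nonempty antichain of nonempty patterns, and let $\mathcal D$ be the set of patterns containing no member of $\mathcal U$. Then there is $E\in\mathcal U$ such that, in (2), $\omega_E$ is determined by the $E$-thin blocks together with $(\omega_Z)_{Z\in\mathcal D}$.*

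*Proof of Proposition 1.* Suppose there is no blind spot, and fix $\mu$. For each antichain $\mathcal U$, take $E$ from Lemma 2. For rational $\delta\in(0,1/2)$, restrict the blocks to $[\delta,1-\delta]$. The map sending them to the $E$-thin blocks and the odds on $\mathcal D$ is continuous on a compact set, so it is a quotient map onto its image. Hence $\omega_E$ is a continuous function $\Psi$ on that image. Extend $\Psi$ by Tietze's theorem, and apply Lemma 1 to

$$\Phi(x,y)=\Psi\big(y,(\omega_Z(x))_{Z\in\mathcal D}\big)-\omega_E(x),$$

where the odds are those of $\mu$. There are countably many pairs $(\mathcal U,\delta)$, so the union of the exceptional sets is shy.

Let $c$ lie outside this union, and suppose that $\mu'\neq\mu$ in $\mathcal M(\mathcal G)$ fits. Let $\mathcal U$ consist of the minimal patterns with $\omega'_Z\not\equiv\omega_Z$. The blocks of $\mu'$ lie in some $[\delta,1-\delta]$, and its odds agree with those of $\mu$ on $\mathcal D$. Thus $\omega'_E-\omega_E$ belongs to the corresponding class $\mathcal F$. By (3) and Lemma 1 it vanishes, contradicting $E\in\mathcal U$.

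Conversely, let $K$ be a blind spot with pattern $E\ne\emptyset$. Put $\chi(Z)=1$ for the first kind. For the second kind, put $\chi(Z)=-1$ if $\min K\in Z$ and $\chi(Z)=1$ otherwise. For continuous $\varphi$ with $|\varphi|<1$, let $\mu_\varphi$ have odds

$$\omega_Z(x)=1+\varphi(x)\,\chi(Z)\,\mathbf 1\{Z\supseteq E\}.\tag{4}$$

Under $\mu_\varphi$, the indicators outside $K$ are independent fair coins. Given these, the law of $R_K$ depends only on $R_{B(K)}$ and $\varphi(x)$. Factorizing this law along the clique shows that $\mu_\varphi\in\mathcal M(\mathcal G)$ whenever $\varphi$ does not depend on $x_{J(K)}$.

Let the truth be $\mu_\varphi$ with $\varphi(x)=x_e/2$ for some $e\in E$. For any target law, set $\varphi'=\int c\varphi\,dx_E\big/\int c\,dx_E$. Then $\mu_{\varphi'}$ belongs to $\mathcal M(\mathcal G)$, differs from $\mu_\varphi$, and satisfies (3). ∎

For a blind spot of the first kind, the fitted target law $c\sum_Z\omega'_Z$ is also wrong.

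The criterion can be checked in polynomial time. For each $t$, form the smallest $K\ni t$ with $J(K)\cap[k]\subseteq K$, and the smallest $K\ni t$ with $J(K)\cap\{t+1,\dots,k\}\subseteq K$. If a blind spot has minimum $t$, the corresponding closure is a subset of it and is again a blind spot. So only $2k$ sets need to be tested.

**Corollary 1.** *For continuous variables:*

1. *Replacing an edge $R_j\to R_i$ by the proxy edge $X_j\to R_i$ does not change verifiability.*
2. *A DAG without self-censoring is verifiable if and only if no nonempty clique $K$ has $J(K)\subseteq K$.*
3. *Suppose no $X_j^{(1)}$ is a parent of an indicator, so that the model is MAR. Then it is verifiable if and only if $[k]$ is not a clique, or some member of $\mathbf O$ is not a parent of some indicator.*
4. *Every DAG in which each indicator has at most $d-2$ parents is verifiable.*

*Proof.* The criterion involves only $A_i$ and $B_i$, which gives 1. A blind spot of the second kind has $\min K\in A_{\min K}$, which gives 2. In 3, every $J_i$ contains $[k]$, so the only candidate is $K=[k]$. For 4, the largest element $i$ of a blind spot has $J_i\subseteq F_i$, and hence at least $d-1$ parents. ∎

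For categorical variables, inclusion is replaced by counting. A nonempty clique is a *counting blind spot* if $|J(K)|\le|E|$ for one of its associated patterns $E$.

**Proposition 2.** *Suppose all variables have $n\ge2d^2$ levels and proxies have no children. Then $\mathcal G$ is verifiable if and only if it has no counting blind spot. The condition is necessary for every $n\geq2$.*

With fewer levels we have a sufficient condition, which applies even to binary data.

**Proposition 3.** *Suppose all variables have $n\ge2$ levels and proxies have no children. If every indicator has fewer than $d-\log_n(n+k-1)$ parents, then $\mathcal G$ is verifiable.*

**Corollary 2.** *Let $\mathcal G$ be verifiable for categorical data and fix $\delta\in(0,1/2)$. Let $H$ be the hypothesis that $\mu\in\mathcal M(\mathcal G)$ with all blocks in $[\delta,1-\delta]$. There is a test based on $N$ independent incomplete records that, for every $\mu$ and almost every target law, decides $H$ correctly with probability tending to one.*

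*Proof.* The mechanisms in $H$, combined with target laws in the closed simplex, generate a compact set of observed data laws. Since the true $c$ is positive, any target law that reproduces it is positive. By verifiability, the true observed data law therefore lies in this set exactly when $H$ holds. Accept $H$ if the empirical law is within $N^{-1/4}$ of the set. ∎

## 6 DISCUSSION AND CONCLUSION

We characterized the missing data DAGs whose assumptions about unobserved values can be established from the observed data law. For these graphs, agreement with that law implies, at almost every target law, that the model is correct and that the fitted full law is the true one. For example, the mechanisms in Figures 3 and 5 of [2], which motivated partial orders and set fixing, are verifiable for continuous variables. The mechanism in Figure 2(d) of that paper is identified but not verifiable.

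The results have limits. Target laws constrained by conditional independences form a negligible set, as do smooth densities within $C([0,1]^d)$. Genericity within those smaller classes is a separate question, and may have a different answer. Proposition 1 concerns population laws and does not supply a finite sample test. For categorical data, the exact criterion remains open when there are few levels or proxies have children. We have also not characterized when the target law alone can be verified.

## 7 APPENDIX

### A. Proofs for continuous variables

**Proof of Lemma 1.** Let $S=V\setminus E$ and $s=|S|$. If $s=0$, there are no thin functions and $\mathcal F$ has at most one member. The exceptional set is then empty or a closed hyperplane, and so is shy. Assume $s\ge1$, and note that $\mathcal F$ is uniformly bounded.

Divide $[0,1]^S$ into $N^s$ equal cubes. Let $\zeta(x_S)=\sum_q\xi_q\beta_q(x_S)$, where the $\xi_q$ are independent uniform signs and $\beta_q$ is a continuous $[0,1]$-valued function supported in the interior of cube $q$. We claim that for each $\varepsilon>0$, if $N$ is large enough, then for any such $\beta_q$,

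$$\mathbb E\sup_{f\in\mathcal F}\Big|\int g\zeta f\Big|\le\varepsilon\|g\|_\infty\quad\text{for all }g\in C(\mathcal X).\tag{5}$$

Approximate $\Phi$ uniformly within $\varepsilon/2$ by a finite sum $\sum_\alpha a_\alpha(x)y^\alpha$ with continuous coefficients. A monomial in thin functions has the form $\prod_{j\in S}b_j$ required by (1). Fix $x_E$ and apply (1) to $g\zeta a_\alpha$. The resulting bound does not involve the $y_a$.

If $x_j^0$ and $x_j^1$ lie in different grid intervals for every $j$, the $2^s$ points in (1) lie in distinct cubes, and the product has mean zero. The remaining pairs $(x^0,x^1)$ have measure at most $s/N$. By Jensen's inequality and integration over $x_E$, the term $\alpha$ contributes at most $\|g\|_\infty\|a_\alpha\|_\infty(s/N)^{1/2^s}$ to (5). This proves the claim.

Choose independent $\zeta_1,\zeta_2,\dots$ such that $\zeta_m$ satisfies (5) with $\varepsilon=4^{-m}$, and $\int(1-\zeta_m^2)\le1/m$. For $\psi\in C(\mathcal X)$ and $\eta>0$, let

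$$\mathcal N_{\psi,\eta}=\Big\{c:\ \text{some }f\in\mathcal F\text{ has }\Big|\int\psi f\Big|\ge\eta\text{ and }\int cf\,dx_E\equiv0\Big\}.$$

Countably many of these sets cover the exceptional set, so it suffices to show that each has shy closure.

Let $W=\psi\sum_m2^{-m}\zeta_m$, which has compact support. Fix $c_0$ and put $c=c_0+W$. The functions $g_m=c-2^{-m}\psi\zeta_m$ are uniformly bounded, and $g_m$ is independent of $\zeta_m$. By (5), $\sum_m2^m\sup_f|\int g_m\zeta_mf|$ has finite mean. Hence, almost surely,

$$2^m\int c\,\zeta_mf=2^m\int g_m\zeta_mf+\int\psi\zeta_m^2f\longrightarrow\int\psi f$$

uniformly over $\mathcal F$.

For some $m$, therefore, $|\int c\,\zeta_mf|\ge2^{-m-1}\eta$ for all $f\in\mathcal F$ with $|\int\psi f|\ge\eta$. These integrals all remain nonzero on a neighborhood of $c$. But $\int\tilde cf\,dx_E\equiv0$ implies $\int\tilde c\,\zeta_mf=0$, since $\zeta_m$ depends only on $x_S$. So almost surely $c$ is outside the closure of $\mathcal N_{\psi,\eta}$. ∎

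**Proof of Lemma 2.** Suppose the conclusion fails. For each $E\in\mathcal U$, choose two laws $P,P'$ of the form (2) that agree on the $E$-thin blocks and on the odds in $\mathcal D$, but not on $\omega_E$. We construct a blind spot by summing out the indicators from last to first.

For $Z\subseteq[j]$, let $P_j(Z)$ be the probability that the zeros among $R_1,\dots,R_j$ are exactly $Z$. Define

$$L_j(Z)=\frac{P(\emptyset)}{P'(\emptyset)}\cdot\frac{P'_j(Z)}{P_j(Z)},\qquad\sigma_j(Z)=\operatorname{sign}(L_j(Z)-1).$$

These depend on $E$, which we show as a superscript when needed. Note that $L_k(Z)=\omega'_Z/\omega_Z$. For $Z\subseteq[j-1]$ we have two elementary facts.

* **(F1)** $L_{j-1}(Z)$ is an average of $L_j(Z)$ and $L_j(Z+j)$ with positive weights.
* **(F2)** $L_j(Z)=L_j(Z+j)$ if and only if $P$ and $P'$ agree on block $(j,Z\cap B_j)$. In particular, equality holds if this block is $E$-thin.

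Write $E_j=E\cap[j]$. For $j=k,\dots,0$ we construct a nonempty family $\mathcal U_j\subseteq\mathcal U$ whose members agree above $j$, and a clique $K\subseteq\{j+1,\dots,k\}$. The sets $E_j$, for $E\in\mathcal U_j$, then form an antichain. Call $Z\subseteq[j]$ *clean for $E$* if it contains no $E'_j$ with $E'\in\mathcal U_j\setminus\{E\}$. The set $E_j$ is clean, as are subsets of clean sets. We maintain the following for every $E\in\mathcal U_j$.

* **(I1)** $J_i\setminus C_i\subseteq E$ for all $i\in K$. Elements of $E\cup C(K)$ above $j$ lie in $K$, and the others lie in $B(K)$.
* **(I2)** $\sigma_j(E_j)\ne0$. If $\sigma_j(Z)\neq0$, then $Z\cap C(K)\subseteq E$ and $Z\supseteq E'_j$ for some $E'\in\mathcal U_j$.
* **(I3)** $\sigma_j(Z)=\sigma_j(Z\cap B(K))$ for every $Z$ clean for $E$.

These hold for $j=k$ with $\mathcal U_k=\mathcal U$ and $K=\emptyset$. To pass to $j-1$, let $\mathcal U_{j-1}$ consist of the members of $\mathcal U_j$ that omit $j$. If there are none, let $\mathcal U_{j-1}=\mathcal U_j$. Fix $E\in\mathcal U_{j-1}$. Which of the following two cases applies does not depend on this choice.

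*Case 1: $j\in E\cup C(K)$.* By (I1), $K'=K+j$ is a clique, and it replaces $K$.

For $Z\subseteq[j-1]$, let $Z^*$ be whichever of $Z$ and $Z+j$ agrees with $E$ at $j$. By (I2), $L_j=1$ at the other one. Indeed, either $j$ belongs to every member of $\mathcal U_j$, or $j\in C(K)\setminus E$. Thus (F1) gives

$$\sigma_{j-1}(Z)=\sigma_j(Z^*).$$

Moreover, $L_{j-1}(Z)$ is the ratio under $P$ and $P'$ of the conditional probabilities of that other value of $R_j$. So it depends only on $Z\cap B_j$, and equals 1 if block $(j,Z\cap B_j)$ is $E$-thin.

It follows that $\sigma_{j-1}(Z)\ne0$ forces $J_j\setminus C_j\subseteq E$ and $Z\cap C_j\subseteq E$. Also, any $E'\in\mathcal U_j$ with $E'_j\subseteq Z^*$ belongs to $\mathcal U_{j-1}$. This proves (I2) and the first part of (I1). If $Z$ is clean, so is $Z^*$. Since $j\in B(K)$,

$$\sigma_{j-1}(Z)=\sigma_j((Z\cap B_j)^*)=\sigma_j((Z\cap B(K'))^*)=\sigma_{j-1}(Z\cap B(K')),$$

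which is (I3).

Taking $Z=E_{j-1}$, (I2) and the antichain property give $E_{j-1}\subseteq B(K')$. This holds for every member of $\mathcal U_{j-1}$. If some $w\in C(K')\cap[j-1]$ were outside $B(K')$, it would lie in no member. Then $E_{j-1}+w$ would be clean and have nonzero sign by (I3), contrary to (I2). This completes (I1).

*Case 2: $j\notin E\cup C(K)$.* We keep $K$, so (I1) persists. If $J_j\setminus C_j\not\subseteq E$, every block of $R_j$ is $E$-thin. Then $L_{j-1}=L_j$ on subsets of $[j-1]$, and (I2) and (I3) persist.

Assume instead that $J_j\setminus C_j\subseteq E$. Then $J(K+j)\subseteq E\cup C(K)\cup C_j$, so $j\notin J(K+j)$.

*Claim.* Let $E'\in\mathcal U_j$ satisfy $J_j\setminus C_j\subseteq E'$. If $Z\subseteq[j-1]$ and $Z+j$ is clean for $E'$, then $\sigma^{E'}_j(Z)=\sigma^{E'}_j(Z+j)$.

We have $J(K+j)\subseteq(E'\cup C(K)\cup C_j)-j$. Since $K+j$ is not a blind spot of the second kind, (I1) implies that one of the following holds.

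* *$j\notin B(K)$.* The claim then follows from (I3).
* *Some $w\in(E'\cup C(K))\cap[j-1]$ is outside $B_j$.* Let $Y=Z-w$ if $w\in E'$, and $Y=Z+w$ otherwise. By (I2), using cleanness in the first case, $L^{E'}_j(Y)=L^{E'}_j(Y+j)=1$. Since $Y\cap B_j=Z\cap B_j$, (F2) gives the claim.
* *Some $w\in C_j$ is outside $B(K)$.* By (I1), $w$ lies in no member of $\mathcal U_j$. So $Z+w+j$ is clean, and block $(j,(Z+w)\cap B_j)$ is $E'$-thin. By (I3) and (F2), the signs at $Z$, $Z+w$, $Z+w+j$ and $Z+j$ agree.

This proves the claim.

Suppose some $E'\in\mathcal U_j$ contained $j$. By (I2), its sign is nonzero at $E'_j$ and zero at $E'_j-j$. Then (F2) gives $J_j\setminus C_j\subseteq E'$, and the claim with $Z=E'_j-j$ yields a contradiction.

So no member of $\mathcal U_j$ contains $j$. Hence $\mathcal U_{j-1}=\mathcal U_j$, and (F1) preserves the second part of (I2). The claim with $E'=E$, together with (F1), gives $\sigma_{j-1}=\sigma_j$ on clean subsets of $[j-1]$. This preserves (I3) and the first part of (I2).

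At $j=0$, (I1) gives $J(K)\subseteq E\cup C(K)\subseteq K$. Since $E\neq\emptyset$, the clique $K$ is a blind spot of the first kind, a contradiction. ∎

### B. Proofs for categorical variables

**Proof of Proposition 2.** *Necessity.* Let $K$ be a counting blind spot, with pattern $E$. As before, we may take $E\ne\emptyset$. Choose $D\subseteq V\setminus J(K)$ with $|D|=d-|E|$. The linear map $\varphi'\mapsto\sum_{x_E}c\,\varphi'$, from functions of $x_D$ to functions of $x_{V\setminus E}$, is square.

Pair the coordinates in $D\cap E$ with those in $V\setminus(D\cup E)$. If $c$ is the indicator that paired coordinates agree, the map is a positive multiple of a permutation. Its inverse is therefore uniformly bounded on some bounded open set of positive $c$.

Take a sufficiently small $\varphi$ that is not a function of $x_D$. Throughout that open set, $\sum_{x_E}c(\varphi'-\varphi)=0$ has a solution $\varphi'(x_D)$ with $|\varphi'|<1$. With the mechanisms in (4), $\mu_{\varphi'}\in\mathcal M(\mathcal G)$ fits although the truth is $\mu_\varphi$.

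*Sufficiency.* Applying the hypothesis to $K=\{i\}$ gives $|F_i|\le|J_i|$. Call the pattern $F_i$ *critical* if equality holds.

Fix $\mu$ and a nonempty set $\Delta$ of pairs $(Z,x)$ with $Z\neq\emptyset$. Let $\mathcal Y$ be the semialgebraic set of $\mu'\in\mathcal M(\mathcal G)$ with $\omega'_Z(x)\ne\omega_Z(x)$ exactly on $\Delta$. There are finitely many $\Delta$. By the dimension principle, it suffices to find $\rho>\dim\mathcal Y$ such that (3), as a system in $c$, has rank at least $\rho$ on $\mathcal Y$.

Choose a reference point $x^0$ uniformly at random, and let $Q(x)=\{j:x_j=x_j^0\}$. A given set of size $m$ equals $Q(x)$ with probability $w_m=n^{-m}(1-1/n)^{d-m}$.

*Step 1: the rank.* For each $(Z,x)\in\Delta$ with $Q(x)=Z$, select the equation indexed by $(Z,x_{V\setminus Z})$ and the unknown $c(x)$. The unknown selected for a different pair $(Z',x')$ can occur in this equation only if $Z'\subsetneq Z$. The selected submatrix is thus triangular with nonzero diagonal. Averaging over $x^0$, the rank is at least

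$$\rho=\sum_{(Z,x)\in\Delta}w_{|Z|}.$$

*Step 2: the dimension.* Take a point of a top-dimensional smooth piece of $\mathcal Y$. A tangent vector has coordinates $\gamma_{i,b}(x_{A_i})$, the derivatives of $\log\{(1-\pi_{i,b})/\pi_{i,b}\}$. Let $h_x(Z)$ be the derivative of $\log\omega'_Z(x)$. It vanishes when $(Z,x)\notin\Delta$. Up to a constant in $Z$, it equals

$$\sum_i\big(\mathbf 1\{i\in Z\}-1+\pi_{i,Z\cap B_i}\big)\gamma_{i,Z\cap B_i}.$$

Consequently, with expectations under $\mu'(\cdot\mid x)$,

$$\gamma_{i,Z\cap B_i}=\mathbb E[h_x\mid R_{[i-1]},R_i=0]-\mathbb E[h_x\mid R_{[i-1]},R_i=1].\tag{6}$$

Assign the coordinate $\gamma_{i,b}(x_{A_i})$ to the point $(x_{A_i},x^0_{J_i})$. A coordinate used at $x$ is assigned to $x$ itself if $i\in I_x=\{i:J_i\subseteq Q(x)\}$. Otherwise it is assigned to a point with strictly larger $Q$. Eliminating coordinates in order of decreasing $|Q|$ gives

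$$\dim\mathcal Y\le\sum_x\dim T_x.$$

Here $T_x$ is the space of vectors at $x$ that are supported on $I_x$ and have $h_x(Z)=0$ whenever $(Z,x)\notin\Delta$.

Let $\mathcal H_x$ be the family of subsets of the sets $F_i$, $i\in I_x$, and let $\mathcal Z_x=\{Z\in\mathcal H_x:(Z,x)\in\Delta\}$. On $T_x$, the function $h_x$ is a sum of functions of the sets $Z\cap F_i$, $i\in I_x$. By Möbius inversion it is determined by its values on $\mathcal H_x$. By (6), restriction of $h_x$ therefore embeds $T_x$ in $\mathbb R^{\mathcal Z_x}$.

Members of $\mathcal H_x$ have size at most $|Q(x)|$. Let $\mathcal C_x$ consist of the members of $\mathcal Z_x$ of that size. These are the critical patterns $F_u$ with $J_u=Q(x)$ and $(F_u,x)\in\Delta$, so $|\mathcal C_x|\le d$.

If some $E\in\mathcal C_x$ exists, the embedding is not onto. Otherwise some $h_x$ would equal 1 at $E$ and 0 elsewhere on $\mathcal H_x$. As $E$ is maximal in $\mathcal H_x$, this forces $h_x(Z)=\mathbf 1\{Z\supseteq E\}$ for all $Z$. For $i\in E$, the right side of (6) is then nonzero exactly when all earlier indicators in $E$ are zero. Hence $i\in I_x$ and $E\cap[i-1]\subseteq B_i$. So $E$ is a clique with $|J(E)|\le|Q(x)|=|E|$, contrary to hypothesis. We conclude that

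$$\dim\mathcal Y\le\sum_x\big(|\mathcal Z_x|-|\mathcal C_x|/d\big).\tag{7}$$

*Step 3: comparison.* Average (7) over $x^0$, and consider the contribution of a pair $(Z,x)\in\Delta$ with $|Z|=m$. Put $\tau=(d-1)/n$, so that $w_m\ge n^{-m}(1-\tau)$. We have

$$\Pr(Z\in\mathcal Z_x)\le\sum_{i:Z\subseteq F_i}n^{-|J_i|}.$$

If $Z$ is not critical, every term has $|J_i|\ge m+1$. The contribution is then at most $d\,n^{-m-1}<w_m$.

If $Z$ is critical, exactly one term has $|J_i|=m$, and $\Pr(Z\in\mathcal C_x)=w_m$. The contribution is at most $n^{-m}(1+\tau)-w_m/d$. This is less than $w_m$ whenever $\tau<1/(2d+1)$, which holds for $n\ge2d^2$.

Summing over $\Delta$ gives $\dim\mathcal Y<\rho$. ∎

**Proof of Proposition 3.** Let $a$ be the largest number of parents of an indicator, and fix $\mu$. Classify each $\mu'\neq\mu$ in $\mathcal M(\mathcal G)$ by a minimal pattern $Z$ with $\omega'_Z\not\equiv\omega_Z$, and by the nonempty set $Y$ of values of $x_{V\setminus Z}$ at which these odds differ for some $x_Z$. The equations (3) for $Z$ involve disjoint sets of unknowns, so they have rank $|Y|$.

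Let $I=\{i:Z\subseteq F_i\}$, and let $\mathcal L$ be the space of sums of functions of $x_{A_i}$, $i\in I$. By (2), the alternating sum of $\log\omega'_T$ over $T\subseteq Z$ belongs to $\mathcal L$. By minimality of $Z$, any two candidates for $\log\omega'_Z$ in the same class differ by an element of $\mathcal L$ that vanishes when $x_{V\setminus Z}\notin Y$.

Let $\Pi_i$ be the operator that substitutes $x^0_{J_i}$ for $x_{J_i}$. These operators commute, and $\prod_{i\in I}(1-\Pi_i)$ annihilates $\mathcal L$. An element of $\mathcal L$ is therefore determined by its values at the points with $x_{J_i}=x^0_{J_i}$ for some $i\in I$. Counting such points with $x_{V\setminus Z}\in Y$ and averaging over $x^0$, the candidates for $\omega'_Z$ form a set of dimension at most

$$|Y|\sum_{i\in I}n^{|Z|-|J_i|}\le|Y|\,n^{a-d}(n+k-1)<|Y|.$$

The first inequality uses $|J_i|\ge d-a+|B_i|$. Here $|B_i|\ge|Z|$ for all $i\in I$ except possibly $i=\max Z$, for which $|B_i|\ge|Z|-1$. The dimension principle, applied to each of the finitely many classes, completes the proof. ∎
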